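\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ga}{\alpha}\newcommand{\gb}{\beta}
\newcommand{\gc}{\gamma}\newcommand{\gd}{\delta}
\newcommand{\gep}{\varepsilon}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\Cn}{\mathrm{Cn}}
\newcommand{\vd}{\vdash}
\newcommand{\prev}{\preceq}
\newcommand{\oprev}{\preceq^{\circ}}
\newcommand{\ev}{\mathrel{|}\joinrel\sim}
\newcommand{\sev}{\ev_{\preceq}}
\newcommand{\wev}{\ev^{w}_{\preceq}}
\newcommand{\rl}[3]{\begin{tabular}{c}$\dfrac{#1}{#2}$\\[2mm]
  {\footnotesize (#3)}\\[3mm]\end{tabular}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Entrenchment Relations:\\ A Short Proof of the Representation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

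\begin{abstract}
Georgatos showed that, over a compact supraclassical logic with the deduction theorem, the nonmonotonic consequence relations are exactly the maxiconsistent inferences of disjunctive entrenchment relations. We give a short proof. It rests on a test for maxiconsistent inference that holds for every entrenchment relation and mentions no maximal sets. The same test gives his representation theorems for weak maxiconsistent inference. We also correct two entries in his concluding list of correspondences.
\end{abstract}

\section{Introduction}

Nonmonotonic reasoning can be described by the rules its conclusions obey, or by a mechanism that produces them. The first description leads to the consequence relations of Gabbay \cite{Gab85} and of Kraus, Lehmann and Magidor \cite{KLM90}. One mechanism is to compare sentences by how firmly they are held. Georgatos \cite{Geo97} showed that a very general kind of comparison, an \emph{entrenchment relation} $\prev$, suffices to produce every nonmonotonic consequence relation, and that Cut, Cautious Monotonicity, Loop and Or each correspond to a property of the comparison. This representation theorem is our subject.

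The mechanism works as follows. Given a premise $\ga$, call a sentence $\gc$ excluded if $\gc\prev\neg\ga$. Take the maximal theories that contain no excluded sentence, add $\ga$ to each, and keep the common consequences. The work in the representation theorem lies in finding what these maximal theories have in common. We shall see that this can be read directly from the relation.
\begin{quote}
The premise $\ga$ yields $\gb$ exactly when every excluded sentence stays excluded after it is disjoined with the exception $\ga\land\neg\gb$.
\end{quote}
For instance, if $\prev$ is classical entailment, the excluded sentences are those inconsistent with $\ga$. The test then asks that $\ga\land\neg\gb$ be inconsistent, as it should.

One half of the test is the deduction theorem. The other is modus ponens, after one application of Zorn's lemma. The whole proof of the representation theorem consists of Lemma~\ref{lem:key}, Theorem~\ref{thm:test}, Part~1 of Corollary~\ref{cor:chain}, and the contraposition in Theorem~\ref{thm:main}. The rest of the paper derives companion results from the same test.

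The arXiv version of \cite{Geo97}, whose numbering we use, states its results without proofs. It leads up to them through nine lemmas (3 and 5--12), with parallel treatments of ordinary and weak inference. The closest written proof we know is in Georgatos's paper \cite{Geo99}, which treats preferential inference and transitive relations with Right Conjunction. That proof studies the maximal sets themselves. It shows that under a weak disjunction rule each of them decides every sentence, given the premise (Proposition~9), and it obtains Or by splitting the maximal sets for a disjunction into three families (Lemma~3 and Theorem~4). By comparison, the present argument saves the following.
\begin{itemize}
\item \emph{The structure of maximal theories.} We never show that they are prime or complete, and after Theorem~\ref{thm:test} no proof examines one.
\item \emph{Separate cases.} One lemma covers ordinary and weak inference, relations with and without a disjunction rule, and premises that have no extension.
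\item \emph{A second development for weak inference.} It obeys the same test, applied to fewer sentences.
\end{itemize}

Entrenchment originates with G\"ardenfors and Makinson \cite{GM88,GM94}, and versions without linearity are due to Lindstr\"om and Rabinowicz \cite{LR91} and Rott \cite{Rot92}. The two inference schemes, the translations $N$, $P$, $N_\to$, $P_\to$, $P_{tr}$ and the representation theorems below are Georgatos's. The idea behind Lemma~\ref{lem:key} is also old. It is a form of Lindenbaum's lemma, patterned on the elementwise descriptions of the Jacobson radical and the Frattini subgroup. Schuster and Wessel \cite{SW22} develop such a radical for abstract inconsistency predicates. Our contribution is the resulting test for entrenchment relations and the proofs built on it.

Section~2 fixes the definitions, and Section~3 proves the test. Section~4 derives the representation theorems. Section~5 collects the correspondences between classes and gives counterexamples to two of those listed in \cite[Corollary~30]{Geo97}.

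\section{Entrenchment Relations}

We work in the setting of \cite{Geo97}. The language $\cl$ is closed under the boolean connectives. The consequence relation $\vd$ contains classical propositional logic, is compact, and satisfies the deduction theorem and disjunction in premises. We write $\Cn$ for its closure operator and $\ga\equiv\gb$ for mutual derivability. A \emph{theory} is a set $U=\Cn(U)$. The intersection of an empty family of theories is $\cl$.

Table~\ref{tab} lists properties of a relation $\prev$ on $\cl$. Beside each stands the rule of inference that will correspond to it in Section~4.

\begin{table}[t]
\centering\small
\begin{tabular}{cc}
\rl{\gb\vd\ga}{\gb\prev\ga}{Dominance} &
\rl{\ga\vd\gb}{\ga\ev\gb}{Supraclassicality}\\
\rl{\ga\equiv\gb\qquad\gc\prev\ga}{\gc\prev\gb}{Logical Equivalence} &
\rl{\ga\equiv\gb\qquad\ga\ev\gc}{\gb\ev\gc}{Left Logical Equivalence}\\
\rl{\gb\prev\ga\qquad\gc\vd\gb}{\gc\prev\ga}{Left Monotonicity} &
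\rl{\ga\ev\gb\qquad\gb\vd\gc}{\ga\ev\gc}{Right Weakening}\\
\rl{\gb\prev\ga\qquad\gc\prev\ga}{\gb\lor\gc\prev\ga}{Left Disjunction} &
\rl{\ga\ev\gb\qquad\ga\ev\gc}{\ga\ev\gb\land\gc}{And}\\
\rl{\gb\prev\ga\qquad\gc\prev\ga\lor\gb}{\gc\prev\ga}{Bounded Cut} &
\rl{\ga\ev\gb\qquad\ga\land\gb\ev\gc}{\ga\ev\gc}{Cut}\\
\rl{\gb\prev\ga\qquad\gc\prev\ga}{\gc\prev\ga\lor\gb}{Bounded Right Monotonicity} &
\rl{\ga\ev\gb\qquad\ga\ev\gc}{\ga\land\gb\ev\gc}{Cautious Monotonicity}\\
\rl{\ga_0\prev\ga_n\prev\cdots\prev\ga_1\prev\ga_0}{\ga_n\prev\ga_0}{Acyclicity} &
\rl{\ga_0\ev\ga_1\ev\cdots\ev\ga_n\ev\ga_0}{\ga_0\ev\ga_n}{Loop}\\
\rl{\gc\prev\ga\qquad\gc\prev\gb}{\gc\prev\ga\land\gb}{Right Conjunction} &
\rl{\ga\ev\gc\qquad\gb\ev\gc}{\ga\lor\gb\ev\gc}{Or}
\end{tabular}
\caption{Entrenchment properties and the matching rules of inference}\label{tab}
\end{table}

\begin{definition}
An \emph{entrenchment relation} is a relation $\prev$ on $\cl$ with Dominance, Logical Equivalence and Left Monotonicity. It is \emph{disjunctive} if it also has Left Disjunction.
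\end{definition}

In \cite{Geo97} reflexivity stands in place of Dominance; the two are equivalent given Left Monotonicity. Equivalent sentences are interchangeable on either side of an entrenchment relation, and we use this without comment. Any transitive relation with Dominance is an entrenchment relation.

The weak properties of \cite{Geo97} can be introduced all at once. Put
\[ \gb\oprev\ga \quad\text{iff}\quad \ga\lor\gb\prev\ga. \]
Then \emph{Weak} Left Disjunction, \emph{Weak} Bounded Cut, \emph{Weak} Bounded Right Monotonicity and \emph{Weak} Acyclicity say that $\oprev$ has the property so named in Table~\ref{tab}. In particular, $\prev$ is \emph{weak disjunctive} if $\ga\lor\gb\prev\ga$ and $\ga\lor\gc\prev\ga$ imply $\ga\lor\gb\lor\gc\prev\ga$.

\section{A Test for Maxiconsistent and Weak Maxiconsistent Inference}

Call $I\subseteq\cl$ a \emph{lower set} if $\gc\vd\gc'$ and $\gc'\in I$ imply $\gc\in I$. Let $M(I)$ be the family of theories that are maximal among those disjoint from $I$, and let $R(I)$ be the theory $\bigcap M(I)$.

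\begin{definition}
For an entrenchment relation $\prev$ and a sentence $\ga$, put
\begin{align*}
I_\ga&=\{\gc\mid\gc\prev\neg\ga\}, & E(\ga)&=\bigcap\{\Cn(U,\ga)\mid U\in M(I_\ga)\},\\
J_\ga&=\{\gep\mid(\ga\to\gep)\prev\neg\ga\}, & E^w(\ga)&=R(J_\ga).
\end{align*}
\emph{Maxiconsistent inference} is given by $\ga\sev\gb$ iff $\gb\in E(\ga)$, and \emph{weak maxiconsistent inference} by $\ga\wev\gb$ iff $\gb\in E^w(\ga)$.
\end{definition}

Both $I_\ga$ and $J_\ga$ are lower sets, by Left Monotonicity. In the terms of \cite[Definition~4]{Geo97}, $I_\ga$ is the complement of $\mathrm{Coh}(\ga)$, $M(I_\ga)$ is the maximal base, and $M(J_\ga)$ is the maximal weak base.\footnote{The printed formula for the maximal weak base asks that $U^\ga=\{\ga\to\gep\mid\gep\in U\}$ belong to the weak base, although $U^\ga$ is not a theory. We read it as defining the maximal members of the weak base, in agreement with Lemmas~3(1) and~5(4) there.}

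\begin{lemma}\label{lem:key}
Let $I$ be a lower set. Then $\gd\in R(I)$ if and only if $(\gd\to\gc)\in I$ for every $\gc\in I$.
\end{lemma}

\begin{proof}
Assume the condition and let $U\in M(I)$. If $\Cn(U,\gd)$ contained some $\gc\in I$, then $\gd\to\gc$ would lie in both $U$ and $I$. So $\Cn(U,\gd)$ is disjoint from $I$, and $\gd\in U$ by maximality.

Conversely, let $\gc\in I$ and $(\gd\to\gc)\notin I$. As $I$ is a lower set, $\Cn(\gd\to\gc)$ is disjoint from $I$. By compactness and Zorn's lemma it extends to some $U\in M(I)$. Since $U$ contains $\gd\to\gc$ and omits $\gc$, it omits $\gd$.
\end{proof}

Applying the lemma to $I_\ga$ and $J_\ga$ gives the test.

\begin{theorem}\label{thm:test}
Let $\prev$ be any entrenchment relation, and consider the condition
\begin{equation}\tag{$*$}
\gc\prev\neg\ga \quad\text{implies}\quad \gc\lor(\ga\land\neg\gb)\prev\neg\ga.
\end{equation}
\begin{enumerate}
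\item $\ga\sev\gb$ iff $(*)$ holds for every $\gc$.
\item $\ga\wev\gb$ iff $(*)$ holds for every $\gc$ with $\neg\ga\vd\gc$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the deduction theorem, $\ga\sev\gb$ iff $(\ga\to\gb)\in R(I_\ga)$. Part~1 is now Lemma~\ref{lem:key}, since $(\ga\to\gb)\to\gc$ is equivalent to $\gc\lor(\ga\land\neg\gb)$.

By the same lemma, $\ga\wev\gb$ iff for all $\gep$, $(\ga\to\gep)\prev\neg\ga$ implies $(\ga\to(\gb\to\gep))\prev\neg\ga$. This is $(*)$ for the sentences $\gc=(\ga\to\gep)$, and up to equivalence these are the consequences of $\neg\ga$.
\end{proof}

A disjunction rule serves to remove the quantifier over $\gc$.

\begin{corollary}\label{cor:chain}
For every entrenchment relation,
\begin{equation}\label{chain}
\ga\sev\gb \;\Longrightarrow\; \ga\wev\gb \;\Longrightarrow\;
\neg\ga\lor\neg\gb\prev\neg\ga \;\Longrightarrow\; \neg\gb\prev\neg\ga.
\end{equation}
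\begin{enumerate}
\item If $\prev$ is disjunctive, all four statements are equivalent.
\item If $\prev$ is weak disjunctive, the middle two are equivalent.
\item If $\prev$ is weak disjunctive and transitive and has Right Conjunction, the first three are equivalent.
\end{enumerate}
\end{corollary}

\begin{proof}
The first arrow restricts the range of $\gc$ in $(*)$, the second takes $\gc=\neg\ga$, and the third is Left Monotonicity.

1. Let $\neg\gb\prev\neg\ga$ and $\gc\prev\neg\ga$. Then $\gc\lor(\ga\land\neg\gb)\vd\gc\lor\neg\gb\prev\neg\ga$ by Left Disjunction, so $(*)$ holds.

2. Let $\neg\ga\lor\neg\gb\prev\neg\ga$ and $\gc\prev\neg\ga$, where $\neg\ga\vd\gc$. As $\gc\equiv\neg\ga\lor\gc$, Weak Left Disjunction suffices for the same step.

3. Let $\neg\ga\lor\neg\gb\prev\neg\ga$ and $\gc\prev\neg\ga$. Put $\gd=\ga\land\neg\gb$ and $\eta=\gc\land\neg\ga$; the use of $\eta$ is borrowed from \cite[Proposition~9]{Geo99}. Both $\theta=\eta\lor\gc$ and $\theta=\eta\lor\gd$ satisfy $\theta\prev\neg\ga$, by Left Monotonicity. For both, reflexivity and Right Conjunction give $\theta\prev\theta\land\neg\ga\equiv\eta$. Weak Left Disjunction and Dominance now give $\eta\lor\gc\lor\gd\prev\eta\prev\neg\ga$, and so $\gc\lor\gd\prev\neg\ga$.
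\end{proof}

\section{Representation of Nonmonotonic Consequence Relations}

We now turn to the right column of Table~\ref{tab}.

\begin{definition}
A \emph{nonmonotonic consequence relation} is a relation $\ev$ on $\cl$ with Supraclassicality, Left Logical Equivalence, Right Weakening and And. It is \emph{cumulative} if it also has Cut and Cautious Monotonicity. A cumulative relation is \emph{strongly cumulative} if it has Loop, and \emph{preferential} if it has Or.
\end{definition}

\subsection{Maxiconsistent Inference}

Define $N({\prev})$ to hold of $(\ga,\gb)$ when $\neg\gb\prev\neg\ga$, and $P({\ev})$ to hold of $(\ga,\gb)$ when $\neg\gb\ev\neg\ga$. The following is the representation theorem, Theorems~21 and~22 of \cite{Geo97}, together with Theorem~14 and Corollary~15 there.

\begin{theorem}\label{thm:main}
The maps $N$ and $P$ are mutually inverse bijections between the disjunctive entrenchment relations and the nonmonotonic consequence relations. If $\prev$ and $\ev$ correspond, then for all $\ga,\gb$,
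\[ \ga\ev\gb \qquad\text{iff}\qquad \ga\sev\gb \qquad\text{iff}\qquad \ga\wev\gb. \]
Moreover, $\prev$ has Bounded Cut, Bounded Right Monotonicity, Acyclicity or Right Conjunction if and only if $\ev$ has, respectively, Cut, Cautious Monotonicity, Loop or Or.
\end{theorem}

\begin{proof}
Relations of both kinds are invariant under $\equiv$ in each argument. The maps $N$ and $P$ preserve invariance, and on invariant relations they are mutually inverse, because $\neg\neg\ga\equiv\ga$. So let $\prev$ be invariant and ${\ev}=N({\prev})$.

In any left entry of Table~\ref{tab}, replace each letter by its negation. This loses no instances, since every sentence is equivalent to a negation. By contraposition and De Morgan's laws, the result is the right entry of the same row. Thus $\prev$ has a property in the table iff $\ev$ obeys the rule beside it. The first four rows give the bijection, and the last four give the final assertion. The displayed equivalences are Corollary~\ref{cor:chain}(1).
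\end{proof}

\subsection{Weak Maxiconsistent Inference}

The other three representation theorems of \cite{Geo97}, numbered 27--29 there, reduce to Theorem~\ref{thm:main} by passing from $\prev$ to $\oprev$.

\begin{lemma}\label{lem:circ}
Let $\prev$ be an entrenchment relation. Then $\oprev$ is an entrenchment relation contained in $\prev$. It equals $\prev$ if $\prev$ is disjunctive, and it has Right Conjunction if $\prev$ does.
\end{lemma}

\begin{proof}
Each of the three axioms for $\oprev$ follows from the same axiom for $\prev$, and the inclusion follows from Left Monotonicity. Left Disjunction turns $\gb\prev\ga$ and $\ga\prev\ga$ into $\gb\oprev\ga$. Finally, if $\ga\lor\gc\prev\ga$ and $\gb\lor\gc\prev\gb$, then $(\ga\land\gb)\lor\gc$ lies below both $\ga$ and $\gb$ by Left Monotonicity, and so below $\ga\land\gb$ by Right Conjunction.
\end{proof}

The relation $N({\oprev})$ holds of $(\ga,\gb)$ iff $\neg\ga\lor\neg\gb\prev\neg\ga$. It is the translation called $N_\to({\prev})$ in \cite{Geo97}.

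\begin{theorem}\label{thm:weak}
Let $\prev$ be a weak disjunctive entrenchment relation. Then $\wev$ equals $N({\oprev})$ and is a nonmonotonic consequence relation. Weak Bounded Cut, Weak Bounded Right Monotonicity, Weak Acyclicity and Right Conjunction for $\prev$ imply, respectively, Cut, Cautious Monotonicity, Loop and Or for $\wev$. If $\prev$ is transitive, then $\wev$ is strongly cumulative.
\end{theorem}

\begin{proof}
The equality is Corollary~\ref{cor:chain}(2). Lemma~\ref{lem:circ} and Theorem~\ref{thm:main}, applied to $\oprev$, give everything else but the last assertion.

Let $\prev$ be transitive. If $\gb\oprev\ga$, then $\ga\lor\gb\prev\ga\prev\ga\lor\gb$. Hence $\gc\oprev\ga\lor\gb$ iff $\gb\lor\gc\oprev\ga$, which holds iff $\gc\oprev\ga$ because $\oprev$ is disjunctive. So $\oprev$ has Bounded Cut and Bounded Right Monotonicity. The premises of Acyclicity for $\oprev$ give $\ga_0\lor\ga_n\prev\ga_n\prev\cdots\prev\ga_0$, and so its conclusion.
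\end{proof}

To represent $\ev$ by weak inference, it is therefore enough to find an entrenchment relation $\prev$ with ${\oprev}=P({\ev})$. Such a relation is automatically weak disjunctive. In the next two proofs, $\le$ denotes the disjunctive entrenchment relation $P({\ev})$.

\begin{theorem}\label{thm:pref}
Let $\ev$ be preferential, and define ${\prev}=P_\to({\ev})$ by $\ga\prev\gb$ iff $\neg\ga\lor\neg\gb\ev\neg\ga$. Then $\prev$ is a weak disjunctive, transitive entrenchment relation with Right Conjunction, and both $\sev$ and $\wev$ equal $\ev$. It is the only relation with these properties.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, $\le$ has Bounded Cut, Bounded Right Monotonicity and Right Conjunction. The definition says that $\ga\prev\gb$ iff $\ga\le\ga\land\gb$, so $\prev$ inherits Dominance and Right Conjunction.

For transitivity, let $\ga\le\ga\land\gb$ and $\gb\le\gb\land\gc$, and put $\gd=\ga\land\gb\land\gc$. Since $\ga\land\gb\le\ga$ and $\ga\land\gb\le\gb\land\gc$, we have $\ga\land\gb\le\gd$. Also $\ga\le\ga\land\gb\equiv\gd\lor(\ga\land\gb)$, so Bounded Cut gives $\ga\le\gd$. Then $\ga\land\gc\le\gd$ too, and Bounded Right Monotonicity gives $\ga\le\gd\lor(\ga\land\gc)\equiv\ga\land\gc$.

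Thus $\prev$ is an entrenchment relation. Next, $\gb\oprev\ga$ iff $\ga\lor\gb\le\ga$, that is, iff $\gb\le\ga$ (Lemma~\ref{lem:circ}). So ${\oprev}={\le}$, and Theorem~\ref{thm:weak} and Corollary~\ref{cor:chain}(3) identify both inferences with $\ev$.

Finally, any relation $\prev$ with the stated properties has ${\oprev}={\le}$, by Theorem~\ref{thm:weak}. This determines it, since $\ga\prev\gb$ iff $\ga\prev\ga\land\gb$ iff $\ga\oprev\ga\land\gb$ (compare \cite[Lemma~12]{Geo99}).
\end{proof}

\begin{theorem}\label{thm:loop}
Let $\ev$ be a nonmonotonic consequence relation with Loop, and let ${\prev}=P_{tr}({\ev})$ be the transitive closure of $P({\ev})$. Then $\prev$ is a weak disjunctive, transitive entrenchment relation, and $\wev$ equals $\ev$.
\end{theorem}

\begin{proof}
Being transitive and having Dominance, $\prev$ is an entrenchment relation. A $\le$-chain from $\ga\lor\gb$ to $\ga$ is closed into a cycle by $\ga\le\ga\lor\gb$. As $\le$ has Acyclicity, it follows that $\ga\lor\gb\prev\ga$ iff $\ga\lor\gb\le\ga$, that is, iff $\gb\le\ga$. So ${\oprev}={\le}$, and Theorem~\ref{thm:weak} applies.
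\end{proof}

\subsection{Inference without a Disjunction Rule}

The test also yields the soundness results for arbitrary entrenchment relations, Theorems~17 and~23 of \cite{Geo97}.

\begin{theorem}\label{thm:sound}
For every entrenchment relation $\prev$, both $\sev$ and $\wev$ are nonmonotonic consequence relations.
\begin{enumerate}
\item If $\prev$ has Bounded Cut and Bounded Right Monotonicity, both are cumulative.
\item If $\prev$ is transitive, $\sev$ is strongly cumulative.
\item If $\prev$ is transitive and has Right Conjunction, $\sev$ is preferential.
\end{enumerate}
\end{theorem}

For Part~2, \cite{Geo97} assumes Bounded Cut and Right Monotonicity ($\ga\prev\gb$ and $\gb\vd\gc$ imply $\ga\prev\gc$). These imply transitivity: from $\ga\prev\gb\prev\gc$ we get $\ga\prev\gc\lor\gb$, and then $\ga\prev\gc$.

\begin{proof}
The sets $E(\ga)$ and $E^w(\ga)$ are theories and depend on $\ga$ only up to equivalence. They contain $\ga$, since $(*)$ is trivial for $\gb=\ga$. This proves the first assertion. Note also that $E(\ga)=\Cn(R(I_\ga),\ga)$, by the deduction theorem.

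1. If $\ga$ infers $\gb$ in either sense, then $\neg\gb\prev\neg\ga$ by \eqref{chain}, and the two hypotheses give $I_{\ga\land\gb}=I_\ga$. When $\gb\in E(\ga)$, the formula for $E$ now gives $E(\ga\land\gb)=E(\ga)$. When $\gb\in E^w(\ga)$, we get $J_{\ga\land\gb}=\{\gep\mid(\gb\to\gep)\in J_\ga\}=J_\ga$, by Lemma~\ref{lem:key} and $\gep\vd\gb\to\gep$. So $E^w(\ga\land\gb)=E^w(\ga)$.

2. If $\ga\sev\gb$, then $\neg(\ga\land\gb)\prev\neg\ga\prev\neg(\ga\land\gb)$ by \eqref{chain} and Dominance. So again $I_{\ga\land\gb}=I_\ga$, and $\sev$ is cumulative. Under the premises of Loop, \eqref{chain} and transitivity make all the $I_{\ga_i}$ equal to one set $I$. The theory $R(I)$ contains $\ga_i\to\ga_{i+1}$ for each $i<n$, and hence $\ga_0\to\ga_n$.

3. It remains to prove Or. Let $\ga_i\sev\gb$ for $i=1,2$, and put $\ga=\ga_1\lor\ga_2$. If $\gc\prev\neg\ga$, then $\gc\prev\neg\ga_i$, so $\theta=\gc\lor(\ga_i\land\neg\gb)$ satisfies $\theta\prev\neg\ga_i$ by $(*)$. Right Conjunction and Dominance give $\theta\prev\theta\land\neg\ga_i\prev\gc\prev\neg\ga$. By Lemma~\ref{lem:key}, $R(I_\ga)$ contains both sentences $\ga_i\to\gb$, and hence $\ga\to\gb$.
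\end{proof}

\section{Conclusion}

We close with the effect of the two inference schemes on classes of relations. Write $\mathsf{C}({\prev})={\sev}$ and $\mathsf{C}^w({\prev})={\wev}$. Theorems~\ref{thm:main} and \ref{thm:weak}--\ref{thm:sound} give the following, with $P$, $P_\to$ or $P_{tr}$ as the inverse or right inverse.

\begin{corollary}\label{cor:classes}
\leavevmode
\begin{enumerate}
\item Each of $\mathsf{C}$ and $\mathsf{C}^w$ is a bijection from the disjunctive entrenchment relations with any chosen set of properties from Table~\ref{tab} to the nonmonotonic consequence relations with the matching rules.
\item Each maps the entrenchment relations, and also the weak disjunctive ones, onto the nonmonotonic consequence relations. Each maps the entrenchment relations with Bounded Cut and Bounded Right Monotonicity onto the cumulative relations.
\item Each is a bijection from the weak disjunctive, transitive entrenchment relations with Right Conjunction to the preferential relations.
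\item $\mathsf{C}^w$ maps the weak disjunctive, transitive entrenchment relations onto the strongly cumulative relations.
\end{enumerate}
\end{corollary}

This covers all the dualities and retractions of \cite[Corollary~30]{Geo97} but two. Those two are not part of the representation theorems, and they fail already in classical propositional logic with an atom $p$.

The first, in item~5 there, says that the map in our Part~4 is a bijection. Define
\[ \ga\prev\gb \quad\text{iff}\quad \ga\vd\gb,\ \text{ or both }\ \ga\vd p\ \text{ and }\ \neg p\vd\gb. \]
This relation is transitive and has Dominance. Its second clause never yields $\ga\lor\gb\prev\ga$, since that would require $\neg p\vd\ga\vd p$. Hence $\oprev$ is $\vd$. So $\prev$ is weak disjunctive and, by Theorem~\ref{thm:weak}, has the same weak inference as the entrenchment relation $\vd$. The two relations differ, since $p\prev\neg p$. The example also refutes the identity $P_{tr}(N_\to({\prev}))={\prev}$, stated for transitive relations in Lemma~25(3) there.

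The second, in item~6 there, says that every preferential relation is the maxiconsistent inference of a \emph{disjunctive}, transitive entrenchment relation with Right Conjunction. But the inference of such a relation is monotonic. By Theorem~\ref{thm:main}, $\ga\sev\gb$ gives $\neg\gb\prev\neg\ga\prev\neg(\ga\land\gc)$, and so $\ga\land\gc\sev\gb$. On the other hand, take the preferential model \cite{KLM90} in which the valuations satisfying $p$ are preferred to all others. Its consequence relation is preferential and infers $p$ from a tautology, but not from $\neg p$. Parts~1 and~3 of Corollary~\ref{cor:classes} give two repairs: keep Left Disjunction and replace transitivity by the two bounded rules, or keep transitivity and weaken Left Disjunction.

\begin{thebibliography}{KLM90}

\bibitem[Gab85]{Gab85} D.~M. Gabbay. Theoretical foundations for non-monotonic reasoning in expert systems. In K.~R. Apt, editor, \emph{Logics and Models of Concurrent Systems}, pages 439--457. Springer, 1985.

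\bibitem[GM88]{GM88} P.~G\"ardenfors and D.~Makinson. Revisions of knowledge systems using epistemic entrenchment. In \emph{Proceedings of the Second Conference on Theoretical Aspects of Reasoning about Knowledge}, pages 83--95. Morgan Kaufmann, 1988.

\bibitem[GM94]{GM94} P.~G\"ardenfors and D.~Makinson. Nonmonotonic inference based on expectations. \emph{Artificial Intelligence}, 65:197--245, 1994.

\bibitem[Geo97]{Geo97} K.~Georgatos. Entrenchment relations: a uniform approach to nonmonotonicity. In \emph{Lecture Notes in Computer Science} 1244. Springer, 1997. Cited from arXiv:cs/0007040.

\bibitem[Geo99]{Geo99} K.~Georgatos. To preference via entrenchment. \emph{Annals of Pure and Applied Logic}, 96:141--155, 1999. Cited from arXiv:cs/0007033.

\bibitem[KLM90]{KLM90} S.~Kraus, D.~Lehmann and M.~Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. \emph{Artificial Intelligence}, 44:167--207, 1990.

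\bibitem[LR91]{LR91} S.~Lindstr\"om and W.~Rabinowicz. Epistemic entrenchment with incomparabilities and relational belief revision. In A.~Fuhrmann and M.~Morreau, editors, \emph{The Logic of Theory Change}, pages 93--126. Springer, 1991.

\bibitem[Rot92]{Rot92} H.~Rott. Preferential belief change using generalized epistemic entrenchment. \emph{Journal of Logic, Language and Information}, 1:45--78, 1992.

\bibitem[SW22]{SW22} P.~Schuster and D.~Wessel. The Jacobson radical for an inconsistency predicate. \emph{Computability}, 11, 2022.

\end{thebibliography}

\end{document}
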